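# An Elementary Proof of the Limit Theorem for Sparse Penalized Regression with Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Yin, Lu and Liu (2020) build confidence intervals for penalized regression on a limit theorem for the normal map of the sample problem. The theorem asserts local uniqueness, almost sure convergence, a possibly non-normal limit law and an exponential tail bound. We give a short, self-contained proof that uses one contraction and the elementary limit theory of sample means. One hypothesis needs correction: a certain matrix must be positive definite, and an example with the MCP penalty shows that nonsingularity is not enough. Positive definiteness is equivalent to the existence of the inverse map named in the conclusion, so our proof covers every case in which the original statement holds. The same argument gives the limit law for the true model parameters.

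**Keywords:** contraction; non-convex penalty; normal map; penalized regression; random design

## 1 Introduction

Sparse penalties such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) set some estimated coefficients exactly to zero. The kink that produces these zeros also complicates inference, because the estimator need not be asymptotically normal. We study the population problem

$$\min_{\beta_0,\beta}\ E[Y-\beta_0-X^T\beta]^2+\sum_{i=1}^pP_i(|\beta_i|),\tag{1}$$

where $X\in\mathbb R^p$ has mean zero and covariance matrix $\Sigma$, and $P_i=P_{\lambda_i}$ is a penalty. For independent copies $(X^k,Y^k)$ of $(X,Y)$, the sample average approximation (SAA) is

$$\min_{\beta_0,\beta}\ \frac1N\sum_{k=1}^N[Y^k-\beta_0-(X^k)^T\beta]^2+\sum_{i=1}^pP_i(|\beta_i|).\tag{2}$$

Limit laws for general SAA solutions were obtained by King and Rockafellar (1993). Lu and Budhiraja (2013) treated normal map formulations; see also Lu (2014, Theorem 3.1). Lu et al. (2017) applied that theory to the LASSO, and Theorem 1 of Yu et al. (2020) extends it to general penalties. This route uses Robinson's (1992, 1995) homeomorphism and sensitivity theorems for normal maps, limit theorems in a Banach space of $C^1$ functions, and uniform large deviation bounds. Davis et al. (2024) give a short proof of an SAA limit theorem, but they assume a smooth solution map and the existence of nearby SAA solutions. Their result does not cover the non-normal limits that arise here.

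This paper proves Theorem 1 of Yu et al. (2020) without any of those results. Three features of the problem make this possible. First, after a rotation the constraints are sign constraints, so projection just takes positive parts. Second, the linearized problem is a strongly convex quadratic program. Third, the sampling error in the gradient is affine in the parameter, so all the randomness lies in one vector and one matrix of sample means. A single fixed point equation then yields every assertion.

The theorem is false exactly as printed. It assumes that a matrix $Q$ is nonsingular, and we show that its conclusions hold if and only if $Q$ is positive definite. Our smoothness and tail assumptions are weaker than the original ones, and our tail bound is sharper.

The deterministic ideas are classical, although we prove all that we use. Lemma 1 is the orthant case of the reduction lemma for polyhedra (Dontchev and Rockafellar, 2009). Lemma 2(b) is the estimate of Stampacchia (1964), and its hypothesis is a known sufficient condition for invertibility (see Lu, 2014). The contraction in Lemma 3 is the device of Robinson (1980).

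Section 2 sets up the two problems and states three lemmas. Section 3 gives the limit theorems, Section 4 the counterexample, and Section 5 some closing remarks. All proofs are in the supplementary material that follows. Its Part A is the entire proof of the main theorem.

We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r$ for the closed ball of radius $r$ about the origin, and $\Rightarrow$ for weak convergence. The symbol $\mathcal N(0,V)$ stands for a centered normal vector with covariance $V$, and $n=2p+1$.

## 2 Background and reformulation of the problems

### 2.1 Variational inequalities and normal maps

For a closed convex set $S$, let $\Pi_S$ be the Euclidean projector. For $x\in S$, let $N_S(x)=\{y:\langle y,x'-x\rangle\le0\text{ for all }x'\in S\}$. The projector is nonexpansive, and $x=\Pi_S(z)$ exactly when $z-x\in N_S(x)$. The *normal map* of $f:S\to\mathbb R^n$ is

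$$f_S(z)=f(\Pi_S(z))+z-\Pi_S(z).$$

Hence, for each $y$, the substitutions $x=\Pi_S(z)$ and $z=x+y-f(x)$ are mutually inverse bijections between the solutions of

$$f_S(z)=y\qquad\text{and}\qquad y-f(x)\in N_S(x).\tag{3}$$

If $f=\nabla\varphi$, every local minimizer of $\varphi(x)-\langle y,x\rangle$ on $S$ solves the variational inequality in (3). If $\varphi$ is convex on $S$, every solution is a minimizer.

### 2.2 The population problem

Fix a local solution $(\tilde\beta_0,\tilde\beta)$ of (1), and put $\tilde t_i=|\tilde\beta_i|$. The penalties do not depend on $N$ until Section 3.3.

**Assumption 1.** Each $P_i$ is nonnegative, nondecreasing and $C^1$ on $[0,\infty)$, with $P_i'(0)>0$. It is $C^2$ on a neighborhood of $\tilde t_i$ in $[0,\infty)$.

**Assumption 2.** The variables $X_1,\dots,X_p,Y$ have finite fourth moments.

We use the reformulation of Yu et al. (2020). Fix $m>0$, write $x=(\beta_0,\beta,t)\in\mathbb R^n$, and on $S=\{x:t_i\ge|\beta_i|\text{ for all }i\}$ define

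$$\varphi_0(x)=E[Y-\beta_0-X^T\beta]^2+\sum_iP_i(t_i)+m(\|t\|^2-\|\beta\|^2).$$

Its gradient is $f_0(x)=E[F(x,X,Y)]$, where

$$F(x,X,Y)=\begin{bmatrix}-2(Y-\beta_0-X^T\beta)\\-2(Y-\beta_0-X^T\beta)X-2m\beta\\(P_i'(t_i)+2mt_i)_{i=1}^p\end{bmatrix}.$$

On $S$, the function $\varphi_0$ is at least the objective of (1), with equality when $t_i=|\beta_i|$ for all $i$. So $x_0=(\tilde\beta_0,\tilde\beta,\tilde t)$ is a local minimizer of $\varphi_0$ on $S$, and $z_0=x_0-f_0(x_0)$ satisfies $\Pi_S(z_0)=x_0$.

Let $\Sigma_0$ be the covariance matrix of $F(x_0,X,Y)$. The Jacobian of $f_0$ at $x_0$ and the critical cone are

$$L=\operatorname{diag}\big(2,\ 2\Sigma-2mI_p,\ \operatorname{diag}(P_i''(\tilde t_i)+2m)_{i=1}^p\big),$$

$$K=\{v:\ x_0+sv\in S\text{ for some }s>0,\ \langle f_0(x_0),v\rangle=0\}.$$

They induce the normal map $L_K(w)=L\Pi_K(w)+w-\Pi_K(w)$.

**Lemma 1.** *The set $K$ is a closed convex cone, and there is $\rho>0$ such that $\Pi_S(z_0+w)=x_0+\Pi_K(w)$ for all $w\in B_\rho$.*

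Next let $\tilde q_i=-2E[(Y-\tilde\beta_0-X^T\tilde\beta)X_i]$, and define

$$\mathcal D=\{i:\tilde\beta_i=0,\ |\tilde q_i|=P_i'(0)\},\qquad\mathcal I=\{i:\tilde\beta_i\ne0\}\cup\mathcal D,$$

$$Q=\operatorname{diag}\big(2,\ 2\Sigma_{\mathcal I\mathcal I}+\operatorname{diag}(P_i''(\tilde t_i))_{i\in\mathcal I}\big).$$

This is the matrix in equation (20) of Yu et al. (2020).

**Assumption 3.** The matrix $Q$ is positive definite.

**Lemma 2.**

*(a) Under Assumptions 1 and 2, $Q$ is positive definite if and only if $L$ is positive definite on the subspace $K-K$.*

*(b) If a symmetric matrix $L$ is positive definite on $K-K$, then $L_K$ is a bijection of $\mathbb R^n$. Its inverse is positively homogeneous and Lipschitz, with some constant $C>0$.*

### 2.3 The SAA problem

Let $f_N(x)=N^{-1}\sum_kF(x,X^k,Y^k)$. The variational inequality and the normal map equation for (2) are

$$-f_N(x)\in N_S(x),\tag{4}$$

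$$(f_N)_S(z)=0.\tag{5}$$

The penalty cancels from $f_N-f_0$, which is therefore affine:

$$f_N(x)-f_0(x)=\xi_N+\Delta_N(x-x_0).\tag{6}$$

Here $\xi_N=f_N(x_0)-f_0(x_0)$. With $W=(1,X^T)^T$, the matrix $\Delta_N$ is the sample mean of $2(WW^T-E[WW^T])$, padded with zeros to size $n\times n$.

For $v=(b_0,b,\tau)\in K\cap B_\rho$, Lemma 1 gives $x_0+v\in S$, and we define

$$R_N(v)=f_N(x_0+v)-f_N(x_0)-Lv.$$

This equals $\Delta_Nv$ plus a vector whose only nonzero entries are $P_i'(\tilde t_i+\tau_i)-P_i'(\tilde t_i)-P_i''(\tilde t_i)\tau_i$. For small $s$, the mean value theorem gives

$$\|R_N(v)-R_N(v')\|\le(\|\Delta_N\|+\omega(s))\|v-v'\|,\qquad v,v'\in K\cap B_s,\tag{7}$$

where $\omega(s)=\max_i\sup\{|P_i''(t)-P_i''(\tilde t_i)|:t\ge0,\ |t-\tilde t_i|\le s\}$. By Assumption 1, $\omega(s)\to0$ as $s\to0$.

**Lemma 3.** *Suppose $L_K$ has a $C$-Lipschitz inverse on $\mathbb R^n$, and let $0<r\le\rho$. If $R_N$ is $(2C)^{-1}$-Lipschitz on $K\cap B_r$ and $2C\|\xi_N\|\le r$, then (5) has exactly one solution $z_N$ in $z_0+B_r$. Moreover, $w_N=z_N-z_0$ satisfies*

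$$\|w_N\|\le2C\|\xi_N\|,\qquad L_K(w_N)=-\xi_N-R_N(\Pi_K(w_N)).\tag{8}$$

The last assumption is used only for the tail bound.

**Assumption 4.** There is $\zeta>0$ such that every entry $U$ of $F(x_0,X,Y)-f_0(x_0)$ and of $2(WW^T-E[WW^T])$ satisfies $E[e^{sU}]\le e^{\zeta^2s^2/2}$ for all real $s$.

It follows from the first condition in each of Assumptions 4(a) and 4(b) of Yu et al. (2020), taken at the single point $x_0$.

## 3 Limit theorems

### 3.1 Convergence and limit law of the SAA solution

**Theorem 1.** *Under Assumptions 1–3, there are nonrandom neighborhoods $\mathcal Z$ of $z_0$ and $\mathcal C_0$ of $x_0$ with the following properties.*

*(a) Almost surely, for all large $N$, equation (5) has a unique solution $z_N$ in $\mathcal Z$, and $x_N=\Pi_S(z_N)$ is the unique solution of (4) in $\mathcal C_0$. Also, $z_N\to z_0$ and $x_N\to x_0$ almost surely.*

*(b) As $N\to\infty$,*

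$$\sqrt N(z_N-z_0)\Rightarrow L_K^{-1}(\mathcal N(0,\Sigma_0)),\qquad\sqrt NL_K(z_N-z_0)\Rightarrow\mathcal N(0,\Sigma_0).$$

*(c) If Assumption 4 also holds, there are $\epsilon_0\in(0,1]$ and $\delta_0,\mu_0,M_0,\sigma_0>0$ such that, for all $\epsilon\in(0,\epsilon_0]$ and all $N\ge1$,*

$$\operatorname{Prob}\{\|x_N-x_0\|<\epsilon\}\ge\operatorname{Prob}\{\|z_N-z_0\|<\epsilon\}\ge1-\delta_0e^{-N\mu_0}-M_0e^{-N\epsilon^2/\sigma_0}.$$

For samples where (5) has no unique solution in $\mathcal Z$, one may define $z_N$ in any measurable way and keep $x_N=\Pi_S(z_N)$. The bound of Yu et al. (2020) has $M_0\epsilon^{-(2p+1)}$ in place of $M_0$ and is stated for large $N$, so (c) implies it.

### 3.2 The condition on Q

The next result compares Assumption 3 with the original requirement that $Q$ be nonsingular. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

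*(a) The map $L_K$ is one-to-one if and only if $Q$ is positive definite.*

*(b) Suppose that $|\mathcal D|\le1$, or that $P_i''(\tilde t_i)\ge0$ for all $i\in\mathcal I$. Then $Q$ is positive definite whenever it is nonsingular.*

By (a), Assumption 3 holds whenever the map $L_K^{-1}$ in the theorem exists. By (b), it agrees with the original assumption for convex penalties, and for all penalties when at most one zero coefficient sits exactly at its threshold.

Part (a) is an instance of the known equivalence, at a local minimizer, between strong regularity and the strong second-order condition (Bonnans and Sulem, 1995; Dontchev and Rockafellar, 1996). We give a direct proof.

### 3.3 The true model parameters

The same lemmas handle vanishing penalties. Suppose $Y=\beta_0^{true}+X^T\beta^{true}+\varepsilon$, where $\varepsilon$ is centered and independent of $X$. Assume that $\Sigma$ is nonsingular, and take $m>0$ below its smallest eigenvalue.

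Put $t_i^{true}=|\beta_i^{true}|$. Define $z_0^*,L^*,K^*,\Sigma_0^*$ as in Section 2.2, using zero penalties and the point $(\beta_0^{true},\beta^{true},t^{true})$. Let $\Sigma_0^{*1}$ be the upper left block of $\Sigma_0^*$ of order $p+1$, and let $G^*(b_0,b,\tau)=(b_0,b/(1+2m))$. The function $f_N$ now uses $C^1$ penalties $P_{i,N}$.

**Assumption 1′.** For each $i$, $P_{i,N}''\to0$ uniformly on a fixed neighborhood of $t_i^{true}$ in $[0,\infty)$, and $\sqrt NP_{i,N}'(t_i^{true})\to h_i\in\mathbb R$.

When $\sqrt N\lambda_i\to c_i$, Assumption 1′ of Yu et al. (2020) implies this condition, with the same vector $h$.

**Theorem 2.** *Under Assumptions 1′ and 2, almost surely (5) has a unique solution $z_N$ in a fixed neighborhood of $z_0^*$ for all large $N$. Moreover, $G^*(z_N)\to(\beta_0^{true},\beta^{true})$ almost surely, and*

$$\sqrt N\big(G^*(z_N)-(\beta_0^{true},\beta^{true})\big)\Rightarrow G^*\circ(L^*_{K^*})^{-1}\big(\mathcal N(0,\Sigma_0^{*1}),-h\big).$$

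This corresponds to Theorem 4 of Yu et al. (2020), where $h$ is printed with the opposite sign. The minus sign comes from (8). Symmetry absorbs it in the normal component, but not in the deterministic one.

## 4 An example with the MCP penalty

Let $X_1,X_2$ each be uniform on $\{-1,1\}$, with $\operatorname{Prob}\{X_1=X_2\}=7/8$. Let $Y=X_1+X_2+\varepsilon$, where $\varepsilon$ is an independent uniform sign. For both coefficients, use the MCP penalty with $\lambda=7/2$ and $a=1$:

$$P(t)=\tfrac72t-\tfrac12t^2\quad(0\le t\le\tfrac72),\qquad P(t)=\tfrac{49}8\quad(t>\tfrac72).$$

**Proposition 2.** *In this example the origin is a strict local solution of (1), Assumptions 1–3 of Yu et al. (2020) hold, and*

$$Q=\operatorname{diag}(2,H),\qquad H=\begin{bmatrix}1&3/2\\3/2&1\end{bmatrix}.$$

*Nevertheless, with positive probability there is a subsequence along which (4) has two distinct solutions tending to $x_0$, and (5) has two distinct solutions tending to $z_0$.*

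The matrix $H$ is indefinite, but its quadratic form is positive on the nonnegative quadrant away from the origin. Such matrices are a familiar source of multiple solutions in linear complementarity problems (Cottle et al., 1992).

## 5 Discussion

Each part of Theorem 1 combines (8) with one fact about sample means: the strong law for (a), the central limit theorem for (b), and the Chernoff bound for (c). Normal and non-normal limits need no separate treatment. The argument relies on the squared loss through (6), and other losses would require uniform control of a random Jacobian.

The correction to the hypothesis matters only for a non-convex penalty with at least two zero coefficients exactly at their thresholds. In that case the sample problem can have several solutions near one population solution, so a limit theory would have to specify which one is computed.

## Supplementary Material

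### A. Proof of the main theorem

**Proof of Lemma 1.** Use the orthonormal coordinates $\beta_0$ and $(t_i\pm\beta_i)/\sqrt2$. In them, $S=\mathbb R\times[0,\infty)^{2p}$, and $\Pi_S$ takes the positive part of each constrained coordinate.

Suppose a constrained coordinate of $z_0$ equals $a$. The same coordinates of $x_0$ and of $f_0(x_0)=x_0-z_0$ are then $\max(a,0)$ and $\max(-a,0)$. It follows that $K$ is a product. Its factor for $\beta_0$ is $\mathbb R$, and its factor for this coordinate is

$$J_a=\mathbb R\ \text{ if }a>0,\qquad J_a=[0,\infty)\ \text{ if }a=0,\qquad J_a=\{0\}\ \text{ if }a<0.\tag{9}$$

In each case, $\max(a+s,0)=\max(a,0)+\Pi_{J_a}(s)$ for all small $|s|$. ∎

**Proof of Lemma 2.** (a) The two rotated coordinates of $f_0(x_0)$ in block $i$ are

$$\big[P_i'(\tilde t_i)+2m\tilde t_i\pm(\tilde q_i-2m\tilde\beta_i)\big]/\sqrt2.$$

Their sum is positive, so at least one of the two factors (9) in this block is $\{0\}$. If $\tilde\beta_i\ne0$, then $x_0$ has a positive coordinate in the block, and the other factor is $\mathbb R$. If $\tilde\beta_i=0$, the smaller of the displayed numbers is $(P_i'(0)-|\tilde q_i|)/\sqrt2$. The other factor is then $[0,\infty)$ for $i\in\mathcal D$, and $\{0\}$ otherwise.

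Thus block $i$ of $K-K$ is one of the lines $\tau_i=\pm b_i$ when $i\in\mathcal I$, and is zero otherwise. The map $v=(b_0,b,\tau)\mapsto u=(b_0,b_{\mathcal I})$ is therefore an isomorphism from $K-K$ onto $\mathbb R^{1+|\mathcal I|}$. Since $\tau_i^2=b_i^2$, the terms containing $m$ cancel, and

$$v^TLv=u^TQu.\tag{10}$$

(b) Choose $\mu>0$ with $v^TLv\ge\mu\|v\|^2$ on $K-K$. For each $y$, the function $\frac12v^TLv-\langle y,v\rangle$ is strongly convex on $K$. Its unique minimizer $v(y)$ is the unique solution of $y-Lv\in N_K(v)$. By (3), $L_K$ is a bijection, with

$$L_K^{-1}(y)=y+(I-L)v(y).$$

Let $v=v(y)$ and $v'=v(y')$. Adding $\langle y-Lv,v'-v\rangle\le0$ and $\langle y'-Lv',v-v'\rangle\le0$ gives

$$\mu\|v-v'\|^2\le\langle y-y',v-v'\rangle.$$

So $v(\cdot)$ is $\mu^{-1}$-Lipschitz, and we may take $C=1+\|I-L\|/\mu$. Since $K$ is a cone, $\Pi_K$ is positively homogeneous, and hence so are $L_K$ and its inverse. ∎

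**Proof of Lemma 3.** For $w\in B_r$ we have $\Pi_K(w)\in K\cap B_r$. Lemma 1 and $z_0-x_0=-f_0(x_0)$ give the exact identity

$$(f_N)_S(z_0+w)=L_K(w)+\xi_N+R_N(\Pi_K(w)).$$

So $z_0+w$ solves (5) if and only if $w$ is a fixed point of

$$T(w)=L_K^{-1}\big(-\xi_N-R_N(\Pi_K(w))\big).$$

On $B_r$, the map $T$ is $\frac12$-Lipschitz and satisfies $\|T(w)\|\le C\|\xi_N\|+\frac12\|w\|\le r$. By the contraction principle, it has exactly one fixed point $w_N$ in $B_r$. The last bound and the identity above, both at $w=w_N$, give (8). ∎

**Proof of Theorem 1.** Take $C$ from Lemma 2, and choose $0<r\le\min(\rho,1)$ with $\omega(r)\le1/(4C)$. Put $\mathcal Z=z_0+B_r$. By (7), Lemma 3 applies on the event

$$E_N=\{\|\Delta_N\|\le1/(4C),\ \ 2C\|\xi_N\|\le r\}.$$

On this event $w_N$ is the limit of the iterates $T^j(0)$, so it is measurable.

(a) By the strong law, $\xi_N\to0$ and $\Delta_N\to0$ almost surely. On such a sample path, $E_N$ occurs for all large $N$, so $z_N$ exists and is unique in $\mathcal Z$. By (8),

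$$\|x_N-x_0\|\le\|z_N-z_0\|\le2C\|\xi_N\|\to0.$$

By continuity, there is a ball $\mathcal C_0$ about $x_0$ with $\|x-f_0(x)-z_0\|\le r/2$ on $\mathcal C_0\cap S$. By (6), for all large $N$ the map $x\mapsto x-f_N(x)$ sends $\mathcal C_0\cap S$ into $\mathcal Z$. By (3), every solution of (4) in $\mathcal C_0$ then equals $x_N$. Conversely, $x_N$ solves (4) and eventually lies in $\mathcal C_0$.

(b) By Assumption 2 and the central limit theorem, $\sqrt N\xi_N\Rightarrow\mathcal N(0,\Sigma_0)$. On $E_N$, whose probability tends to one, (7) and (8) give

$$\big\|\sqrt NL_K(w_N)+\sqrt N\xi_N\big\|\le2C\big(\|\Delta_N\|+\omega(\|w_N\|)\big)\,\|\sqrt N\xi_N\|.$$

The right side tends to zero in probability. The normal law is symmetric, so $\sqrt NL_K(w_N)\Rightarrow\mathcal N(0,\Sigma_0)$. Applying the continuous, positively homogeneous map $L_K^{-1}$ gives the limit of $\sqrt Nw_N$.

(c) The first inequality holds because $\Pi_S$ is nonexpansive. For the second, let $0<\epsilon\le\epsilon_0:=r$. By Lemma 3, $\|w_N\|<\epsilon$ whenever $\|\Delta_N\|\le1/(4C)$ and $\|\xi_N\|<\epsilon/(2C)$.

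By Assumption 4 and the Chernoff bound, each entry of $\xi_N$ or $\Delta_N$ has absolute value at least $s$ with probability at most $2e^{-Ns^2/(2\zeta^2)}$. The norms $\|\xi_N\|$ and $\|\Delta_N\|$ are at most $\sqrt n$ and $n$ times the largest absolute entry, respectively. A union bound gives

$$\operatorname{Prob}\{\|w_N\|\ge\epsilon\}\le2n^2\exp\Big(-\frac N{32n^2C^2\zeta^2}\Big)+2n\exp\Big(-\frac{N\epsilon^2}{8nC^2\zeta^2}\Big).\qquad∎$$

### B. Proofs of the remaining results

**Proof of Proposition 1.** For $v\in K$, the point $x_0+sv$ lies in $S$ for small $s>0$, and

$$0\le\varphi_0(x_0+sv)-\varphi_0(x_0)=\tfrac12s^2v^TLv+o(s^2).$$

Hence $v^TLv\ge0$ on $K$.

(a) Lemma 2 gives one direction. For the other, suppose $L_K$ is one-to-one. By (3), the inclusion $y-Lu\in N_K(u)$ has at most one solution $u$ for each $y$.

Any $u\in K$ with $u^TLu=0$ minimizes the quadratic form on $K$, so it solves the inclusion for $y=0$. So does the origin, and thus $u=0$. By compactness, $u^TLu\ge c\|u\|^2$ on $K$ for some $c>0$.

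Now fix $v\in K$. The function $\psi(u)=\frac12u^TLu-u^TLv$ attains its minimum on $K$, and every minimizer solves the inclusion for $y=Lv$. Since $v$ solves it too, $v$ is the only minimizer. Therefore

$$\tfrac12(u-v)^TL(u-v)=\psi(u)-\psi(v)>0\qquad\text{for all }u\in K\setminus\{v\}.$$

So $L$ is positive definite on $K-K$, and Lemma 2(a) applies.

(b) It suffices to show that $Q$ is positive semidefinite. This is clear if $P_i''(\tilde t_i)\ge0$ on $\mathcal I$. If $|\mathcal D|\le1$, at most one factor of $K$ is a half-line, so $K-K=K\cup(-K)$. Then $v^TLv\ge0$ on $K-K$, and (10) applies. ∎

**Proof of Theorem 2.** Let $x_0=(\beta_0^{true},\beta^{true},t^{true})$, and form $\varphi_0$ and $f_0$ with zero penalties. Then $f_0(x_0)=(0,-2m\beta^{true},2mt^{true})$, so $G^*(z_0^*)=(\beta_0^{true},\beta^{true})$. The point $x_0$ minimizes $\varphi_0$ on $S$, so $\Pi_S(z_0^*)=x_0$, which is all that the proof of Lemma 1 requires. The matrix $L^*=\operatorname{diag}(2,2\Sigma-2mI_p,2mI_p)$ is positive definite, so Lemma 2(b) applies.

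Define $\xi_N=f_N(x_0)-f_0(x_0)$ and $R_N(v)=f_N(x_0+v)-f_N(x_0)-L^*v$. The first $p+1$ entries of $\xi_N$ are centered sample means, and the others are $P_{i,N}'(t_i^{true})$. Hence $\xi_N\to0$ almost surely, and $\sqrt N\xi_N\Rightarrow(\mathcal N(0,\Sigma_0^{*1}),h)$.

The remainder $R_N(v)$ is $\Delta_Nv$ plus a vector whose only nonzero entries are $P_{i,N}'(t_i^{true}+\tau_i)-P_{i,N}'(t_i^{true})$. For a small fixed $r$, its Lipschitz constant on $K^*\cap B_r$ therefore tends to zero almost surely. Lemma 3 gives existence, uniqueness and almost sure convergence of $z_N$. By (8),

$$L^*_{K^*}\big(\sqrt N(z_N-z_0^*)\big)=-\sqrt N\xi_N+o_P(1)\Rightarrow(\mathcal N(0,\Sigma_0^{*1}),-h).$$

Apply the continuous map $G^*\circ(L^*_{K^*})^{-1}$. ∎

**Proof of Proposition 2.** *The assumptions.* The data are bounded, with $\Sigma_{ii}=1$, $\Sigma_{12}=3/4$ and $E[X_iY]=7/4$. For $|\beta_1|,|\beta_2|\le7/2$, the objective of (1) equals

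$$E[Y^2]+\beta_0^2+\tfrac12\|\beta\|^2+\tfrac32\beta_1\beta_2+\tfrac72\sum_{i=1}^2(|\beta_i|-\beta_i).$$

The last two terms have a nonnegative sum. This is clear if $\beta_1\beta_2\ge0$. If, say, $\beta_1<0<\beta_2$, then $\frac32|\beta_1\beta_2|\le7|\beta_1|$. So the origin is a strict local solution. There $\tilde q_i=-7/2$ and $\mathcal D=\{1,2\}$, which gives the stated nonsingular $Q$.

The original Assumption 1 asks that $P''$ be Lipschitz near *every* local solution, so we check that none has $|\beta_i|=7/2$. Put $\mathbf 1=(1,1)^T$. At a local solution, differentiating the objective along $s\mapsto(\beta_0,s\beta)$ at $s=1$ gives $\beta^T\Sigma\beta\le\beta^T\Sigma\mathbf 1$. The Cauchy–Schwarz inequality then gives $\beta^T\Sigma\beta\le\mathbf 1^T\Sigma\mathbf 1=7/2$. Since $\beta^T\Sigma\beta\ge\frac7{16}\beta_i^2$, we obtain $\beta_i^2\le8<(7/2)^2$.

*The two solutions.* Let $\hat\Sigma_N$ be the sample covariance matrix of $X$, and $\hat c_N$ the sample covariance of $X$ with $Y$, both with divisor $N$. Almost surely,

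$$H_N:=2\hat\Sigma_N-I_2\to H,\qquad e_N:=2\hat c_N-\tfrac72\mathbf 1\to0.$$

Consider points with $0\le\beta_i<7/2$, $t=\beta$ and $\beta_0=\bar Y-\bar X^T\beta$, and put $g=H_N\beta-e_N$. At such a point the first entry of $f_N$ is zero, and its rotated coordinates in block $i$ are

$$g_i/\sqrt2\qquad\text{and}\qquad(2P'(\beta_i)+4m\beta_i-g_i)/\sqrt2.$$

The rotated coordinates of the point itself are $\sqrt2\beta_i$ and $0$. When $\beta$ and $g$ are small, the second displayed number is positive. The point then solves (4) provided that $g_i\ge0$ and $\beta_ig_i=0$ for $i=1,2$.

Let $A_N$ be the event that both entries of $\sqrt Ne_N$ lie in $(1,6/5)$. The ratios $(H_N)_{12}/(H_N)_{ii}$ tend to $3/2>6/5$. So, almost surely, for all large $N$ at which $A_N$ occurs, both

$$\beta=\big((e_N)_1/(H_N)_{11},\ 0\big)\qquad\text{and}\qquad\beta=\big(0,\ (e_N)_2/(H_N)_{22}\big)$$

meet these conditions. They give distinct solutions of (4) that tend to $x_0$. By (3) and (6), they also give distinct solutions of (5) that tend to $z_0$.

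Finally, $\sqrt Ne_N\Rightarrow\mathcal N(0,4\operatorname{Cov}(XY))$, and $\operatorname{Cov}(XY)=\operatorname{Cov}(X(X_1+X_2))+\Sigma$ is positive definite. Hence

$$\operatorname{Prob}\{A_N\text{ occurs infinitely often}\}\ge\lim_N\operatorname{Prob}(A_N)>0.\qquad∎$$
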